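# Force-Sensorless Collaborative Grasping with Under-Actuated Aerial Manipulators: Convergence for Arbitrary Passive Objects under Rated Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a decentralized controller with which any number of under-actuated aerial manipulators (AMs) come to rest against any passive object, without force measurement. The object may deform, slip or oscillate. We assume an exact model of each AM, fixed set-points, sufficiently high gains and an initial state in a specified region. Up to a small excess impulse, each contact load must lie in a compact convex set that the AM can hold statically in upright, nonsingular postures. The controller uses virtual hysteresis with countably many internal states. Hysteresis is shown to be necessary among controllers with bounded response and nonnegative thrust. For identical AMs near a nondegenerate frictional grasp of a rigid object, and for weak hysteresis, the load condition and the absence of slip are proved to persist. Convergence is then exponential, with a rate and a basin independent of the number of AMs.

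## I. Introduction

A single AM carries little, which motivates teams that hold an object together. Such a team is easiest to deploy when its members exchange no data and know nothing about the object. The difficulty is that a multi-rotor must tilt to resist a lateral force, and tilting moves its arm toward the boundary of the workspace.

For one AM, inertially decoupled coordinates simplify the design [2], [3]. In [4], stable interaction with a mass-spring-damper environment is shown, assuming drag and a nonsingular arm. For teams, the schemes [5], [6] allocate the contact forces jointly. The decentralized schemes [7], [8] concern rigid grasps by fully actuated robots. More recently, [9] obtained ultimately bounded tracking errors, with high probability, for leader-follower AMs under rigid grasp constraints.

The closest work is that of Jeong and Kim [1]. Their Theorem 3 states that two impedance-controlled AMs holding a single mass converge to some configuration, and they outline an extension to larger teams. Their controller measures the contact force, and its attitude loop involves two derivatives of that force. A bound on the force and a nonsingular arm are assumed. Removal of the sensor and maintenance of the grasp are argued informally.

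The appeal of the argument in [1] is that it uses only passivity of the object. However, it yields only that the end-effector velocity is square integrable and vanishes. The function $\sin\log(1+t)$ has a derivative with both properties and no limit. This does not refute the statement for a single mass, but a further mechanism is needed for general passive objects.

We obtain this mechanism from hysteresis. The element used here is a viscoplastic variant of the Prandtl–Ishlinskii, or Iwan, model [10], [11]. Plastic behavior has been used in impedance control [12], and dry friction is known to make oscillators converge [13]. To our knowledge, convergence of a whole AM against every passive object has not been shown before.

The contributions are as follows. They hold for an exact AM model, fixed set-points and, for the proposed controller, the gains and initial states of Theorem 1.

- Under rated loads, the arm stays nonsingular, the thrust stays positive and the end-effector is passive, without force sensing (Theorems 1 and 2).
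- Under rated loads, every AM in a team of any size converges to a single configuration against every passive object (Theorem 3, the main result).
- This is impossible for a controller with bounded response and nonnegative thrust whose rest position depends only on the current load (Theorem 4).
- For identical AMs with weak hysteresis near a nondegenerate rigid grasp, the contacts hold and convergence is exponential, uniformly in the team size (Theorem 5).

Section II describes the model. Section III contains the controller and the proofs, Section IV checks the grasp conditions on an example, and Section V concludes.

## II. System Modeling

### A. Decoupled dynamics of an aerial manipulator

We use the model of [1], [3], with all quantities nondimensional. An AM has mass $m$, center of mass (CoM) $r_c$, base orientation $R_b$, body angular velocity $w_b$ and joint configuration $q\in\mathbb R^n$. The task variable $y\in\mathbb R^n$ consists of the end-effector position in the world frame and $n-3$ orientation coordinates.

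The contact acts through a *load* $F\in\mathbb R^n$ dual to $\dot y$. This describes a point contact if $n=3$ and an arbitrary wrench if $n=6$. The force part of $F$ is $EF$, where $E=[I_3\;\,0]$.

Let $\xi=(\dot r_c,w_b,\rho)$, where $\rho=\dot q+N_1(q)w_b$ is the nullspace velocity. Then

$$\Lambda_\xi\dot\xi+\gamma=u+J^TF,\qquad \dot y=J\xi, \tag{1}$$

with $\Lambda_\xi=\operatorname{diag}(mI,\Lambda_w,\Lambda_\rho)\succ0$ and $J=[E^T\;J_2\;J_3]$. The vector $\gamma=(mge_3,\gamma_w,\gamma_\rho)$ collects gravity and Coriolis terms. All coefficients are smooth. The input is $u=(T,u_2,u_3)$, where $T=u_1R_be_3$ is the thrust vector and $u_1,u_2,u_3$ can be assigned freely.

### B. Rated loads

Upright orientations are parametrized by $\eta\in\mathbb R^2\times(-\pi,\pi)$. The rotation $R(\eta)$ turns about $e_3$ by a fixed heading plus $\eta_3$, and then takes $e_3$ to the direction of $(\eta_1,\eta_2,1)$ by the shortest rotation. With $R_b=R(\eta)$ we have $\dot\eta=P(\eta)w_b$, where $P$ is invertible. A thrust vector with $T_3>0$ is produced at the orientation

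$$\chi(T)=(T_1/T_3,\;T_2/T_3,\;0).$$

Fix set-points $r_d,y_d$, and write $\tilde r=r_c-r_d$ and $\tilde y=y-y_d$. Fix also a nonempty compact convex set $\mathcal F\subset\mathbb R^n$ of *rated loads*. Hovering under these loads requires the thrust vectors

$$\mathcal T_0=\{mge_3-EF: F\in\mathcal F\}.$$

**Assumption 1 (Static feasibility).** The set $\mathcal T_0$ lies in $\{T_3>0\}$, and a smooth inverse kinematics $q=q(r_c,\eta,y)$ exists on a neighborhood of $\{r_d\}\times\chi(\mathcal T_0)\times\{y_d\}$.

This assumption concerns only hovering postures, and does not require small loads or small tilts. We work on this inverse kinematics branch, with coordinates $(r_c,\eta,y)$. Differentiation at fixed $(r_c,\eta)$ gives $J_3\,\partial q/\partial y=I$, so $J_3$ is invertible there.

Let $\mathcal T$ be the closed $\delta$-neighborhood of $\mathcal T_0$, and let $\mathcal H=\chi(\mathcal T)$. Choose $\delta\in(0,1]$ so small that $\mathcal T\subset\{T_3>0\}$ and the compact set

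$$\mathcal Q=\{|\tilde r|\le\delta,\ \operatorname{dist}(\eta,\mathcal H)\le\delta,\ |\tilde y|\le\delta\}$$

lies in the coordinate domain. The set $\mathcal H$ is convex, being a perspective image of a convex set.

## III. Control Framework

### A. Control strategy

As in [1], the thrust and base torque hold the CoM while the arm renders an impedance. We change the design in three ways. The virtual spring force replaces the measured force. The thrust command is confined to $\mathcal T$, which keeps the tilt within the range that the arm can accommodate. Finally, the spring has hysteresis at every length scale, so that arbitrarily slow oscillations still dissipate energy.

### B. Control design

The gains are $k,\kappa,\lambda\ge1$ and $\varepsilon\in(0,1]$. Put $a=(8m)^{-1/2}$. Differential relations below hold almost everywhere.

*1) Hysteretic spring:* For $j\ge1$, let $\operatorname{sat}_j$ be the projection onto the centered ball of radius $2^{-j}$. Define

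$$\dot z_j=(y-z_j)-\operatorname{sat}_j(y-z_j),\qquad z_j(0)=y(0), \tag{2}$$

$$h=\varepsilon\sum_{j\ge1}2^{-j}\operatorname{sat}_j(y-z_j),\qquad \hat F=k\tilde y+h. \tag{3}$$

Equation (2) is a Lipschitz differential equation in $\ell^\infty$. Since $|\dot z_j|=(|y-z_j|-2^{-j})_+$, and $\dot z_j$ points along $y-z_j$,

$$\tfrac{d}{dt}|\dot z_j|\le|\dot y|-|\dot z_j|. \tag{4}$$

With $\nu=\sum_j2^{-j}|\dot z_j|$, it follows that

$$\dot\nu\le|\dot y|-\nu,\qquad |h|\le\varepsilon/3,\qquad |\dot h|\le\varepsilon(|\dot y|+\nu). \tag{5}$$

*2) CoM control:* Let $\Pi$ be the projection onto $\mathcal T$. With $s=\dot r_c+a\tilde r$ and $\hat T=mge_3-E\hat F$, set

$$T_d=\Pi(\hat T-\kappa s),\qquad \eta_d=\chi(T_d),\qquad u_1=\frac{T_{d,3}}{e_3^TR_be_3}. \tag{6}$$

This is a form of boundary-layer sliding control [14]. It gives $T=T_{d,3}(\eta_1,\eta_2,1)$, and hence

$$|T-T_d|\le T_{d,3}|\eta-\eta_d|. \tag{7}$$

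*3) Base orientation control:* Set

$$u_2=\gamma_w-J_2^T\hat F-\Lambda_wP^{-1}\big(\dot Pw_b+2\lambda\dot\eta+\lambda^2(\eta-\eta_d)\big). \tag{8}$$

In terms of $\sigma=\eta+\dot\eta/\lambda$ and $A=P\Lambda_w^{-1}J_2^T$, the orientation dynamics become

$$\dot\eta=-\lambda(\eta-\sigma),\qquad \dot\sigma=-\lambda(\sigma-\eta_d)+\lambda^{-1}A(F-\hat F). \tag{9}$$

*4) End-effector control:* Let $\Lambda_y=(J\Lambda_\xi^{-1}J^T)^{-1}$ and $B=\Lambda_y^{1/2}$. Choose $u_3$ to solve

$$J\Lambda_\xi^{-1}(u-\gamma)+\dot J\xi=-\Lambda_y^{-1}\big(B\dot B\dot y+\sqrt k\,\dot y+\hat F\big). \tag{10}$$

The coefficient of $u_3$ is $J_3\Lambda_\rho^{-1}$, which is invertible on $\mathcal Q$. With $p=B\dot y$, equations (1) and (10) give

$$B\dot p+\sqrt k\,\dot y+\hat F=F. \tag{11}$$

The normalized momentum $p$ is borrowed from energy shaping [15]. The term $B\dot B\dot y$ accounts for the variation of $\Lambda_y$, which the energy balance in [1] omits.

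The controller (2), (3), (6), (8), (10) is a locally Lipschitz function of the AM's own configuration, velocity and states $z_j$.

### C. Controller analysis

Write $\ell(t)=\operatorname{dist}(F(t),\mathcal F)$. A measurable load is *admissible* if

$$\int_0^\infty\ell\,dt\le1/\lambda. \tag{12}$$

Every load with values in $\mathcal F$ is admissible, however fast it varies. Peaks of any height are allowed if their excess impulse is small. The first theorem shows that the AM withstands all such loads.

**Theorem 1 (Boundedness and singularity avoidance).** *Under Assumption 1 there is $\delta_0>0$ with the following property. Given $v_0>0$, choose $k$, then $\kappa$, then $\lambda$ sufficiently large. Suppose that initially*

$$|\tilde y|,|\tilde r|,|\dot r_c|\le\delta_0,\qquad \operatorname{dist}(\eta,\mathcal H)\le\delta/2,\qquad |\dot y|,|\dot\eta|\le v_0. \tag{13}$$

*Then, for every admissible load, the motion exists for all time, remains in $\mathcal Q$ and satisfies $|s|\le a\delta/2$ and $u_1>0$. States and inputs are bounded. The gains and bounds do not depend on the load or on $\varepsilon$.*

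*Proof.* Take $\delta_0\le\min(1,a)\delta/8$, so that $|s(0)|\le a\delta/4$. Consider the maximal interval on which the inequalities defining $\mathcal Q$ are strict and $|s|<a\delta/2$. On this interval, $\dot{\tilde r}=-a\tilde r+s$ implies

$$|\tilde r|\le\delta/2,\qquad |\dot r_c|\le a\delta,\qquad ma|\dot r_c|\le\delta/8. \tag{14}$$

*End-effector.* Put $\zeta=\sqrt k\,\tilde y$ and $V_y=\frac12|\zeta|^2+\frac12|p|^2+\beta\zeta^Tp$. By (11),

$$\dot V_y=\sqrt k\big[-|B^{-1}p|^2+\beta\big(p^TB^{-1}p-\zeta^TB^{-1}\zeta-\zeta^TB^{-2}p\big)\big]+(p+\beta\zeta)^TB^{-1}(F-h).$$

Both $B$ and $B^{-1}$ are bounded on $\mathcal Q$. For small $\beta>0$, therefore, $V_y$ is positive definite and the bracket is uniformly negative definite. Hence

$$\tfrac d{dt}\sqrt{V_y}\le-c\sqrt k\sqrt{V_y}+C(1+\ell),$$

with $c,C>0$ independent of the gains and of $v_0$. Integration gives

$$\sqrt k\,|\tilde y|+|\dot y|\le C_0(\sqrt k\,\delta_0+v_0+1)$$

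for another such constant $C_0$. Require $\delta_0\le\delta/(4C_0)$ and $\sqrt k\ge4C_0(v_0+1)/\delta$. Then $|\tilde y|\le\delta/2$.

From here on, $C$ is independent of $\kappa,\lambda,\varepsilon$, while $C_\kappa$ may also depend on $\kappa$. By (4) and (5), the quantities $\dot y$, $y-z_j$, $\nu$, $\hat F$ and $\dot{\hat F}$ are bounded by $C$.

*Orientation.* Apply variation of constants to (9). Up to an error $C/\lambda$, the vector $\sigma(t)$ is a convex average of $\eta(0)$ and past values of $\eta_d\in\mathcal H$. In turn, $\eta(t)$ is a convex average of $\eta(0)$ and past values of $\sigma$. Convexity of $\mathcal H$ gives

$$\operatorname{dist}(\eta,\mathcal H)\le\delta/2+C/\lambda. \tag{15}$$

The first row of (1) reads

$$m\dot s=T-mge_3+EF+ma\dot r_c. \tag{16}$$

Thus $|\dot s|\le C(1+\ell)$. Since $\chi\circ\Pi$ is Lipschitz, $|\dot\eta_d|\le C_\kappa(1+\ell)$. For $\Theta=|\eta-\eta_d|+2|\sigma-\eta_d|$, equation (9) yields

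$$\dot\Theta\le-\tfrac\lambda2\Theta+3|\dot\eta_d|+\tfrac2\lambda|A(F-\hat F)|. \tag{17}$$

Using (12), we obtain $\Theta\le Ce^{-\lambda t/2}+C_\kappa/\lambda$.

*CoM.* Let $F^0$ be the projection of $F$ onto $\mathcal F$. Put $T^0=mge_3-EF^0$ and $v=\hat T-\kappa s-T_d$. The ball of radius $\delta$ about $T^0$ lies in $\mathcal T$, and $v$ is an outward normal to $\mathcal T$ at $T_d$. Therefore $v^T(T_d-T^0)\ge\delta|v|$. Since $|v+\kappa s|\le C$,

$$s^T(T_d-T^0)\le-\delta|s|+C/\kappa.$$

Choose $\kappa\ge1/(2a)$ so large that the last term is at most $a\delta^2/32$. Whenever $|s|\ge a\delta/4$, relations (7), (14) and (16) then give

$$m\tfrac d{dt}|s|\le-\tfrac34\delta+Ce^{-\lambda t/2}+C_\kappa/\lambda+\ell.$$

For large $\lambda$ the two constant terms have a negative sum, and the other terms have integral at most $C/\lambda$. Hence $|s|\le a\delta/4+C/\lambda$.

Increase $\lambda$ until this bound is at most $a\delta/3$ and the right side of (15) is at most $3\delta/4$. All inequalities defining the interval now hold with a uniform margin. The velocities are bounded as well, because $|\dot\eta|\le\lambda\Theta$. The solution therefore extends to $[0,\infty)$. The inputs are bounded functions of the bounded state, and $u_1\ge T_{d,3}>0$. ∎

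In the rest of the paper, each AM that uses the proposed controller has gains and an initial state as in Theorem 1. The next theorem gives its energy balance.

**Theorem 2 (Passivity with hysteretic dissipation).** *There is a storage function $S\ge0$ such that, for admissible loads,*

$$\dot S=\dot y^TF-\sqrt k\,|\dot y|^2-\varepsilon\sum_{j\ge1}4^{-j}|\dot z_j|. \tag{18}$$

*Proof.* Let $\Psi_j(e)=\int_0^{|e|}\min(\tau,2^{-j})\,d\tau$, so that $\nabla\Psi_j=\operatorname{sat}_j$. Define

$$S=\tfrac12|p|^2+\tfrac k2|\tilde y|^2+\varepsilon\sum_j2^{-j}\Psi_j(y-z_j).$$

By (2), $\operatorname{sat}_j(y-z_j)^T\dot z_j=2^{-j}|\dot z_j|$. The uniform bounds of Theorem 1 permit termwise differentiation, so

$$\dot S=\dot y^T(B\dot p+\hat F)-\varepsilon\sum_j4^{-j}|\dot z_j|.$$

Substituting (11) proves the claim. ∎

The function $S$ does not measure the error of the base, which we define by

$$X=|\tilde r|+|\dot r_c|+|\eta-\chi(\Pi\hat T)|+|\dot\eta|+|T-\hat T|.$$

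The mismatch $F-\hat F$ drives this error and need not tend to zero. The following lemma shows that its effect is controlled by the end-effector velocity alone.

**Lemma 1 (Response of the base).** *If $\lambda$ is sufficiently large, there are $v_1,C_1>0$, independent of $\varepsilon$, with the following property. Suppose that the load is admissible, and that $|\dot y|\le v_1$ and $\operatorname{dist}(\hat F,\mathcal F)\le\delta/2$ for $t\ge t_0$. Then*

$$X(t)\le C_1\Big(e^{-a(t-t_0)/4}+|\dot y(t)|+\int_{t_0}^te^{-a(t-\tau)/4}(|\dot y|+\nu)\,d\tau\Big). \tag{19}$$

*Proof.* The constants $C,C_\kappa$ keep their meaning, while constants in $O(\cdot)$ may also depend on $\lambda$. By Theorem 1, $\dot A$ and $\dot B$ are bounded. Hence (11) gives

$$F-\hat F=\tfrac d{dt}(\Lambda_y\dot y)+O(|\dot y|). \tag{20}$$

We absorb the derivative in (20) into the variables

$$s'=s-m^{-1}E\Lambda_y\dot y,\qquad \sigma'=\sigma-\lambda^{-1}A\Lambda_y\dot y.$$

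Put $T_d'=\Pi(\hat T-\kappa s')$, $\eta_d'=\chi(T_d')$ and $\Theta'=|\eta-\eta_d'|+2|\sigma'-\eta_d'|$. Each primed quantity differs from the unprimed one by $O(|\dot y|)$. Equations (9), (16) and (20) give

$$\begin{aligned}
\dot{\tilde r}&=-a\tilde r+s'+O(|\dot y|),\\
m\dot s'&=(T_d'-\hat T)+ma(s'-a\tilde r)+(T-T_d)+O(|\dot y|),\\
\dot\eta&=-\lambda(\eta-\sigma')+O(|\dot y|),\\
\dot\sigma'&=-\lambda(\sigma'-\eta_d')+O(|\dot y|).
\end{aligned} \tag{21}$$

By (7), $|T-T_d|\le C\Theta'+O(|\dot y|)$.

Choose $v_1$ so small that $|s'|\le a\delta$. The ball of radius $\delta/2$ about $\hat T$ lies in $\mathcal T$. For a unit vector $e$, the function $\tau\mapsto e^T(\Pi(\hat T+\tau e)-\hat T)$ therefore equals $\tau$ on $[0,\delta/2]$. It is nondecreasing, because projections onto convex sets are monotone. Take $e=-s'/|s'|$ and note that $|s'|/(2a)\le\min(\kappa|s'|,\delta/2)$. This gives

$$s'^T(T_d'-\hat T)\le-\frac{|s'|^2}{2a}=-4ma|s'|^2.$$

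For $Z=|s'|+2a|\tilde r|$, the first two equations of (21) now imply

$$\dot Z\le-a|s'|-a^2|\tilde r|+C\Theta'+O(|\dot y|)\le-\tfrac a2Z+C\Theta'+O(|\dot y|).$$

Moreover, $|T_d'-\hat T|\le\kappa|s'|$. By (5) and (21),

$$|\dot\eta_d'|\le C\big(|\dot{\hat F}|+\kappa|\dot s'|\big)\le C_\kappa(Z+\Theta')+O(|\dot y|+\nu).$$

The computation leading to (17) thus gives

$$\dot\Theta'\le-\tfrac\lambda2\Theta'+C_\kappa(Z+\Theta')+O(|\dot y|+\nu).$$

Consequently, $L=Z+\lambda^{-1/2}\Theta'$ satisfies

$$\dot L\le-\Big(\frac a2-\frac{C_\kappa}{\sqrt\lambda}\Big)Z-\Big(\frac{\sqrt\lambda}2-C_\kappa\Big)\Theta'+O(|\dot y|+\nu).$$

For large $\lambda$, the right side is at most $-aL/4+O(|\dot y|+\nu)$. Finally, $L(t_0)$ is bounded by Theorem 1, and the estimates above give $X=O(L+|\dot y|)$. Integration proves (19). ∎

Fix $\lambda$ so that Lemma 1 also holds. Now consider $N$ AMs, indexed by $i$. The object and the contacts enter only through the loads $F_i(t)$, $t\ge0$. We call the object *passive* if it supplies a bounded amount of work:

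$$\sup_{t\ge0}\int_0^t\sum_{i=1}^NF_i^T\dot y_i\,d\tau<\infty. \tag{22}$$

This holds whenever the object and its contacts have energy bounded below and no power source. It allows gravity above a floor, undamped internal modes, sliding friction and loss of contact.

**Theorem 3 (Convergence for an arbitrary passive object).** *Let $N\ge1$ possibly different AMs satisfy Assumption 1 and (13), each with gains chosen as above from its own data. Suppose that the loads are admissible and satisfy (22). Then all velocities of every AM tend to zero, and its configuration converges.*

*More precisely, for each AM there is $F^*\in\mathcal F$ such that, with $T^*=mge_3-EF^*$,*

$$r_c\to r_d,\qquad R_b\to R(\chi(T^*)),\qquad u_1\to|T^*|,\qquad y\to y^*,$$

*where $|k(y^*-y_d)-F^*|\le\varepsilon/3$. Both $\hat F(t)$ and $\int_t^{t+1}F\,d\tau$ converge to $F^*$.*

*Proof.* Sum (18) over the team and use (22). For each AM, whose index we drop, this gives

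$$\dot y\in L^2,\qquad \dot z_j\in L^1\quad\text{for every }j.$$

By (11), $|\dot p|\le C(1+\ell)$ with $\ell\in L^1$, so $p$ is uniformly continuous. A uniformly continuous function in $L^2$ tends to zero, so $\dot y\to0$. By (4) and (5), each $\dot z_j$, as well as $\nu$ and $\dot{\hat F}$, tends to zero.

Integrating (20) over $[t,t+1]$ now shows that

$$\int_t^{t+1}F\,d\tau-\hat F(t)\to0. \tag{23}$$

By convexity, the distance of this integral from $\mathcal F$ is at most $\int_t^{t+1}\ell\,d\tau$, which tends to zero. Hence $\operatorname{dist}(\hat F,\mathcal F)\to0$. Lemma 1 applies from some time on and gives $X\to0$.

It remains to exclude slow drift. Each $z_j$ has finite path length, and hence a limit $z_j^*$. Since $|y-z_j|\le2^{-j}+|\dot z_j|$,

$$\limsup_{t\to\infty}|y(t)-z_j^*|\le2^{-j}. \tag{24}$$

As $j$ is arbitrary, $y$ is Cauchy and has a limit $y^*$. By dominated convergence in (3), $\hat F$ has a limit $F^*$, which lies in $\mathcal F$. The stated limits follow from $X\to0$, (5) and (23). The joint positions and velocities converge because $q=q(r_c,\eta,y)$ is smooth. ∎

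Hysteresis makes the rest position depend on past loads. The next theorem shows that this cannot be avoided, even with force sensing.

**Theorem 4 (Necessity of hysteresis).** *Let $F_-,F_+$ be loads for which $T_\pm=mge_3-EF_\pm$ are linearly independent. Consider one AM, from a fixed initial state, under any causal controller with $u_1\ge0$. Suppose that, for smooth loads with values in the segment $[F_-,F_+]$:*

*(i) the motion exists uniquely for all time, with $|y|,|\dot y|\le b$ for a fixed $b$;*

*(ii) if the load is eventually equal to a constant $F$, then $y$ tends to a point $\bar y(F)$ that depends only on $F$.*

*Then some smooth load in this segment satisfies (22), while the configuration of the AM does not converge.*

*Proof.* First hold $F_-$ until a time $t_0$. For $j=1,2,\dots$, let cycle $j$ go from $F_-$ to $F_+$ and back, in $2^j$ equal steps each way. Denote the successive levels by $F^{(0)}=F_-,F^{(1)},F^{(2)},\dots$.

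In step $l$, move smoothly and monotonically to $F^{(l)}$ in time $2^{-l}$. Then hold this load for at least two time units, until a time $t_l$ with $|y(t_l)-\bar y(F^{(l)})|\le2^{-l}$. Such a time exists by (ii) and causality. By (i), the work of step $l$ is

$$F^{(l)T}\big(\bar y(F^{(l)})-\bar y(F^{(l-1)})\big)+O(2^{-l}).$$

In cycle $j$, pair the step from a level $F$ to the next level $F'$ with the reverse step. Their main terms add up to

$$2^{-j}(F_+-F_-)^T\big(\bar y(F')-\bar y(F)\big).$$

The sum over the cycle telescopes to $2^{-j}(F_+-F_-)^T(\bar y(F_+)-\bar y(F_-))$. These terms and the errors are summable. Within an unfinished cycle, integration by parts bounds the work by $2b\max|F|+2b|F_+-F_-|$. Thus (22) holds.

If the load equals $F_\pm$ on $[t-1,t+1]$, the first row of (1) gives

$$m\big(r_c(t+1)-2r_c(t)+r_c(t-1)\big)=\int_{t-1}^{t+1}(1-|\tau-t|)\,u_1R_be_3\,d\tau-T_\pm.$$

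Such intervals occur arbitrarily late for both signs. Suppose that $r_c$ and $R_b$ converge. Then the left side tends to zero. Since $u_1\ge0$, the integral eventually lies in every circular cone about $\lim R_be_3$. Both $T_-$ and $T_+$ must then be multiples of this vector, a contradiction. ∎

Theorem 3 does not assert that the object stays in the grasp. We now prove this for a rigid object, and also show that the loads stay rated.

Let the AMs have point contacts ($n=3$). Let them be copies of one design, including gains and rated loads, up to translation and rotation about the vertical. The object has local coordinates $x\in\mathbb R^6$, or $x\in\mathbb R^3$ for the single mass of [1]. Its kinetic energy is $\frac N2\dot x^TM_o(x)\dot x$ and its potential energy is $NU_o(x)$. A sticking contact satisfies $y_i=Y_i(x)$, and it persists while $F_i$ is interior to the friction cone $\mathcal K_i(x)$. Put

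$$G_i=\frac{\partial Y_i}{\partial x},\qquad U=U_o+\frac k{2N}\sum_i|Y_i-y_{d,i}|^2,\qquad \bar F_i=k\big(Y_i(0)-y_{d,i}\big).$$

The grasp at $x=0$ has *margin* $\mu>0$ if the following hold on $|x|\le\mu$:

- (G1) The $C^3$ norms of $M_o$, $U_o-U_o(0)$ and $Y_i-Y_i(0)$ are at most $1/\mu$.
- (G2) $\nabla U(0)=0$, $H:=\nabla^2U(0)\succeq\mu I$ and $\frac1N\sum_iG_i^TG_i\succeq\mu I$.
- (G3) The ball of radius $\mu$ about $\bar F_i$ lies in $\mathcal F_i\cap\mathcal K_i(x)$.

**Theorem 5 (Slip-free exponential convergence, uniform in team size).** *For a given design and margin $\mu$, there are $\varepsilon_0,\alpha,C_2>0$, independent of $N$, with the following property. Let $\varepsilon\le\varepsilon_0$, and let the loads be admissible up to a time $t_0\ge0$. Suppose that all contacts stick at $t_0$, with $|x|+|\dot x|\le\varepsilon_0$. Then each $F_i$ remains interior to $\mathcal F_i\cap\mathcal K_i(x)$ for $t\ge t_0$, and there are limits $x^*,F_i^*$ with*

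$$|x-x^*|+|\dot x|+|F_i-F_i^*|+|\hat F_i-F_i^*|+X_i\le C_2e^{-\alpha(t-t_0)}.$$

*Proof.* Here constants may depend on $k,\kappa,\lambda,\mu$ and the design, but not on $N$ or $\varepsilon$. The object obeys

$$N(M_o\ddot x+C_o\dot x+\nabla U_o)=-\sum_iG_i^TF_i,$$

where the Coriolis matrix satisfies $\dot M_o=C_o+C_o^T$. Put $W_i=B_iG_i$ and substitute (11), with $p_i=W_i\dot x$. This gives

$$\mathcal M\ddot x+(\mathcal C+\mathcal D)\dot x+\phi=0, \tag{25}$$

where

$$\mathcal M=M_o+\tfrac1N\sum_iW_i^TW_i,\qquad \mathcal C=C_o+\tfrac1N\sum_iW_i^T\dot W_i,$$

$$\mathcal D=\tfrac{\sqrt k}N\sum_iG_i^TG_i,\qquad \phi=\nabla U+\tfrac1N\sum_iG_i^Th_i.$$

We have $\dot{\mathcal M}=\mathcal C+\mathcal C^T$. By (G2), $\mathcal M$ and $\mathcal D$ are uniformly positive definite. The sticking dynamics are therefore locally well posed, and each $F_i$ is a continuous function of the state.

Let $\mu_1\le\mu$ be a constant to be chosen. Consider the maximal interval from $t_0$ on which $|x|<\mu_1$, $|\dot x|<1$ and $|F_i-\bar F_i|<\mu$ for all $i$. By (G3), Theorem 1 applies there, so $\mathcal M,\mathcal C,\mathcal D,\dot W_i$ and $\nu_i$ are bounded. Equations (11) and (25) give

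$$|F_i-\hat F_i|\le C(|\dot x|+|\phi|),\qquad |\phi|+|\hat F_i-\bar F_i|\le C(|x|+\varepsilon). \tag{26}$$

These estimates use only the state bounds, which also hold at $t_0$. Hence the interval is nonempty for small $\varepsilon_0$.

Let $\bar\nu=\frac1N\sum_i\nu_i$ and $\Delta=\dot\phi-H\dot x$. By (5) and (G1),

$$\dot{\bar\nu}\le-\bar\nu+C|\dot x|,\qquad |\Delta|\le C(\mu_1+\varepsilon)|\dot x|+C\varepsilon\bar\nu.$$

Define

$$V=\tfrac12\dot x^T\mathcal M\dot x+\tfrac12\phi^TH^{-1}\phi+\beta\phi^T\mathcal M\dot x+\tfrac\varepsilon2\bar\nu^2.$$

For small $\beta>0$, this is uniformly equivalent to $|\dot x|^2+|\phi|^2+\varepsilon\bar\nu^2$. Using $\frac d{dt}(\mathcal M\dot x)=(\mathcal C^T-\mathcal D)\dot x-\phi$, we find

$$\dot V\le-\dot x^T\mathcal D\dot x-\beta|\phi|^2-\varepsilon\bar\nu^2+C(|\dot x|+|\phi|)\big((\beta+\mu_1+\varepsilon)|\dot x|+\varepsilon\bar\nu\big).$$

The cross term containing $\bar\nu$ is at most $\frac\varepsilon2\bar\nu^2+C\varepsilon(|\dot x|^2+|\phi|^2)$. Choose first $\beta$, and then $\mu_1$ and $\varepsilon_0$, sufficiently small. Young's inequality gives $\dot V\le-2\alpha V$, where we may take $0<\alpha\le\min(1/2,a/8)$.

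Since $V(t_0)\le C\varepsilon_0$, we obtain

$$|\dot x|+|\phi|\le C\sqrt{\varepsilon_0}\,e^{-\alpha(t-t_0)},\qquad |x|\le C\sqrt{\varepsilon_0}.$$

Decrease $\varepsilon_0$ once more. By (26), the inequalities defining the interval then hold with a uniform margin, and $\hat F_i\in\mathcal F_i$ and $|\dot y_i|\le v_1$. Thus the interval is $[t_0,\infty)$ and no contact slips.

By (5), $\nu_i$ and $\dot{\hat F}_i$ decay at rate $\alpha$. Hence $x$ and $\hat F_i$ converge at that rate, and so does $F_i$ by (26). Lemma 1 gives the bound on $X_i$. ∎

### D. Controller discussion

*1) Balance of the team:* Suppose that the object in Theorem 3 has mass $M$ and bounded momentum, and is eventually acted on only by gravity and the AMs. Its momentum increment over $[t,t+1]$ tends to $-Mge_3-\sum_iEF_i^*$. Boundedness forces this limit to be zero. The limiting loads therefore carry exactly the weight, and each AM can read its share from $\hat F_i$.

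*2) Finite implementation:* Keep only the elements $j\le j_0$ in (2) and (3). Theorems 1, 2 and 5 and Lemma 1 hold with the same proofs. In Theorem 3, the velocities and $X$ still tend to zero, and (24) confines the limit points of $y$ to a ball of radius $2^{-j_0}$. The number of elements thus grows logarithmically with the required accuracy.

*3) Cost of hysteresis:* If $0\in\mathcal F$, Theorem 3 covers free flight, with a final end-effector error of at most $\varepsilon/(3k)$. This bound can be made arbitrarily small. Some dependence on history must remain, however, because Theorem 4 applies to arbitrarily short load segments. In particular, a controller satisfying its hypotheses cannot combine the conclusion of Theorem 3 with a fixed rest relation $K_y\tilde y=F$, such as that of [1].

*4) Limitations:* The results concern the modified controller rather than the original law of [1]. The gains are not optimized. Actuator limits, model errors and collisions between AMs are not modeled. For $n<6$, wrench components that do not act through $y$ are excluded.

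## IV. Analytical Validation

We check that the margin in Theorem 5 can be independent of the team size. Let $N\ge3$ AMs be equally spaced around the equator of a homogeneous ball with mass $Nm_0$ and radius $r_o\ge r_{\min}$. Let $n_i$ be the outward normals and $\mu_f$ the friction coefficient. Choose the set-points so that

$$\bar F_i=f_nn_i-m_0ge_3,$$

and choose a design for which this load is interior to $\mathcal F_i$.

Write $x=(x_p,\theta)$, where $x_p$ is the displacement and $\theta/r_o$ is the rotation vector. With this scaling, (G1) holds uniformly in $N$ and $r_o$. Equal spacing gives $\sum_in_i=0$ and $\frac1N\sum_in_in_i^T=\operatorname{diag}(\frac12,\frac12,0)$. Hence $\nabla U(0)=0$, and

$$\tfrac1N\sum_i|G_i(0)x|^2=|x_p|^2+Q(\theta),\qquad Q(\theta)=\tfrac12\theta_1^2+\tfrac12\theta_2^2+\theta_3^2.$$

The second derivative of $Y_i$ at zero in the direction $x$ is $\theta\times(\theta\times n_i)/r_o$. Therefore

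$$x^THx=k|x_p|^2+(k-f_n/r_o)\,Q(\theta).$$

Conditions (G1)–(G3) thus hold with a common margin whenever

$$m_0g/\mu_f<f_n<k\,r_{\min}.$$

The left inequality lets friction carry the weight. The right one prevents the squeezing forces from twisting the ball. For large $k$, the deflection $\bar F_i/k$ is also compatible with (13). One set of gains then gives the same exponential rate for every $N\ge3$, even if the ball grows with the team.

## V. Conclusion

This paper extends the convergence theorem of [1] from two force-sensing AMs and a single mass to any number of AMs without force sensors and any passive object (Theorem 3). The result requires an exact AM model, statically feasible rated loads, and the gains and initial states of Theorem 1. It relies on hysteretic dissipation (Theorem 2), and dependence on load history is unavoidable in the sense of Theorem 4. For identical AMs with weak hysteresis near a rigid grasp with a margin, the contacts hold and convergence is exponential, uniformly in the team size (Theorem 5).

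## References

[1] J. Jeong and M. J. Kim, "Passivity-based decentralized control for collaborative grasping of under-actuated aerial manipulators," arXiv:2303.10567, 2023.

[2] H. Yang and D. Lee, "Dynamics and control of quadrotor with robotic manipulator," *IEEE ICRA*, 2014.

[3] G. Garofalo, F. Beck, and C. Ott, "Task-space tracking control for underactuated aerial manipulators," *European Control Conference*, 2018.

[4] M. J. Kim, R. Balachandran, M. De Stefano, K. Kondak, and C. Ott, "Passive compliance control of aerial manipulators," *IEEE/RSJ IROS*, 2018.

[5] H. Yang and D. Lee, "Hierarchical cooperative control framework of multiple quadrotor-manipulator systems," *IEEE ICRA*, 2015.

[6] F. Caccavale, G. Giglio, G. Muscio, and F. Pierri, "Cooperative impedance control for multiple UAVs with a robotic arm," *IEEE/RSJ IROS*, 2015.

[7] C. K. Verginis, M. Mastellaro, and D. V. Dimarogonas, "Robust cooperative manipulation without force/torque measurements: Control design and experiments," arXiv:1710.11088.

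[8] P. Culbertson, J.-J. Slotine, and M. Schwager, "Decentralized adaptive control for collaborative manipulation of rigid bodies," arXiv:2005.03153.

[9] O. Yago Nieto and L. Colombo, "Learning-based geometric leader-follower control for cooperative rigid-payload transport with aerial manipulators," arXiv:2602.21768, 2026.

[10] W. D. Iwan, "A distributed-element model for hysteresis and its steady-state dynamic response," *Journal of Applied Mechanics*, vol. 33, 1966.

[11] M. Brokate and J. Sprekels, *Hysteresis and Phase Transitions*. Springer, 1996.

[12] T. Senoo, M. Koike, K. Murakami, and M. Ishikawa, "Impedance control design based on plastic deformation for a robotic arm," *IEEE Robotics and Automation Letters*, vol. 2, 2017.

[13] S. Adly, H. Attouch, and A. Cabot, "Finite time stabilization of nonlinear oscillators subject to dry friction," in *Nonsmooth Mechanics and Analysis*. Springer, 2006.

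[14] J.-J. E. Slotine and W. Li, *Applied Nonlinear Control*. Prentice Hall, 1991.

[15] J. G. Romero, A. Donaire, and R. Ortega, "Robust energy shaping control of mechanical systems," *Systems & Control Letters*, vol. 62, 2013.
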